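# HEAVY HITTERS IN LINEAR TIME, ALMOST UP TO THE LIMIT OF COMPRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent manuscript gives an $\ell_2$ heavy-hitters sketch of optimal dimension that can be applied to $x\in\mathbb R^d$ in $O(d)$ time. It requires $\epsilon\ge d^{-1/2+c}$ and an inverse polynomial failure probability $\delta$. We determine, up to a small factor, how far these restrictions can be relaxed. Let $L=\lceil\log(d/\delta)\rceil$ and fix any $\gamma>0$.

- For all $\epsilon$ and $\delta$ we give a sketch with $O(\epsilon^{-2}L)$ rows and the $\ell_\infty/\ell_2$ tail guarantee. It is applied with $O(d+\epsilon^{-2}L^{1+\gamma})$ additions and subtractions. This is linear for $\epsilon\ge L^{1/2+\gamma}/\sqrt d$, while the identity map already has $O(\epsilon^{-2}L)$ rows for $\epsilon\le\sqrt{L/d}$.
- The same sketch is decoded in time $O(\epsilon^{-2}L^{1+\gamma})$.
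- Some gap between these two ranges is unavoidable. For $\delta\le1/d$ and small $\epsilon\ge\sqrt{L/d}$, halving the dimension with $O(d)$ additions and subtractions requires $\epsilon=\Omega(\sqrt{L\log\log L/d})$.

## 1 INTRODUCTION

A linear sketch replaces a long vector $x\in\mathbb R^d$ by a short vector $Sx$. One of its basic uses is to find the coordinates that carry a noticeable share of $\|x\|_2$. With $O(\log(d/\delta))$ independent hash tables of $O(\epsilon^{-2})$ buckets each, CountSketch finds them with probability $1-\delta$ (Charikar et al., 2002).

In a stream, every update touches every table, and non-adaptive algorithms with small space cannot have constant update time (Larsen et al., 2015). A server in a distributed computation is better placed. It holds its whole vector, so it can share work among the coordinates.

The manuscript *Sketching faster than dimension times update time*, cited below as [SF], uses this freedom to sketch in $O(d)$ time. Its main theorem needs $\epsilon\ge d^{-1/2+c}$ and $\delta=1/\mathrm{poly}(d)$. Its version with fast recovery needs $\epsilon\ge d^{-0.2}$, and takes time $(1/\epsilon)^{O(a)}\mathrm{polylog}\,d$ to decode when $\delta=d^{-a}$. Is linear time possible whenever compression is?

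We show that it nearly is, for every failure probability and with nearly linear decoding. We also show that, for sketches built from additions and subtractions, the word "nearly" cannot be dropped.

## 2 PRELIMINARIES

Logarithms are binary, and $L=\lceil\log(d/\delta)\rceil$ throughout. The vector $x_{-k}$ is $x$ with its $k$ largest entries in magnitude set to zero.

**Heavy hitters.** The problem considered in [SF] asks for a list.

**Problem 2.1.** From $Sx$, return $O(\epsilon^{-2})$ indices that, with probability at least $1-\delta$, include every $i$ with $|x_i|\ge\epsilon\|x\|_2>0$.

Our upper bound solves a stronger problem.

**Problem 2.2.** From $Sx$, return an $O(k)$-sparse $\hat x$ such that $\|\hat x-x\|_\infty\le\|x_{-k}\|_2/\sqrt k$ with probability at least $1-\delta$.

For $k=\lceil4/\epsilon^2\rceil$, the support of $\hat x$ solves Problem 2.1.

**Tables.** Let $x$ be indexed by $\mathbb F_2^n$. A *table* with $W=2^h$ buckets is specified by a linear map $H:\mathbb F_2^n\to\mathbb F_2^h$ and a vector $\sigma\in\mathbb F_2^n$. Its contents are
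$$Y_z=\sum_{a:\,Ha=z}(-1)^{\sigma\cdot a}x_a .$$

**Mass.** Given $\theta>0$, the *mass* of a set of indices is $\mu(A)=\sum_{a\in A}\min(1,x_a^2/\theta^2)$. If $\theta\ge\|x_{-k}\|_2/\sqrt k$, the total mass is at most $2k$.

**Computational model.** We use a word RAM with $\Theta(\log d)$-bit words. Entries of $x$ may be $O(\log d)$-bit integers, or reals held in unit-cost registers. As in [SF], the sketcher and decoder share randomness. All time bounds are worst case.

## 3 OUR RESULTS

### 3.1 HEAVY HITTERS

**Theorem 3.1.** *Fix $\gamma\in(0,1)$. For all $d$, all integers $k\ge1$ and all $\delta\in(0,1)$, Problem 2.2 has a linear sketch with $O(\min(d,kL))$ rows that can be*

1. *applied in time $O(d+\min(kL^{1+\gamma},\,d\log L))$, using only additions and subtractions on the data, and*
2. *decoded in time $O(kL^{1+\gamma})$.*

*Drawing the sketch takes time $O(d+kL^{1+\gamma})$. The constants depend only on $\gamma$.*

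The table compares sketches with $O(\epsilon^{-2}L)$ rows.

| Sketch | Range of $\epsilon$ | $\delta$ | Time to apply | Time to decode |
|---|---|---|---|---|
| CountSketch | all | all | $dL$ | $dL$ |
| ExpanderSketch | all | $d^{-a}$ | $d\log d$ | $\epsilon^{-2}\mathrm{polylog}\,d$ |
| [SF], Theorem 3.1 | $\ge d^{-1/2+c}$ | $d^{-a}$ | $d$ | tests all $d$ indices |
| [SF], Theorem 4.4 | $\ge d^{-0.2}$ | $d^{-a}$ | $d$ | $\epsilon^{-O(a)}\mathrm{polylog}\,d$ |
| **This paper** | $\ge L^{1/2+\gamma}/\sqrt d$ | **all** | $d$ | $\epsilon^{-2}L^{1+\gamma}$ |

For $\delta=1/\mathrm{poly}(d)$, sketching and decoding both take $O(d)$ time even when the sketch has $d/\log^\gamma d$ rows. Every remaining $\epsilon$ is sketched in time $O(d\log\log d)$. At the other extreme, constant $\epsilon$ allows $\delta=2^{-d^{1-\gamma}}$ in linear time.

Li et al. (2018, Theorem 7) show that Problem 2.2 needs $\Omega(k\log(1/\delta))$ rows, provided $k$, $1/\delta$ and $d/(k\log(1/\delta))$ exceed absolute constants. In that range our dimension is optimal whenever $\delta\le1/d$. Our time bound is in terms of $d$; we do not improve the input-sparsity bound in Theorem 4.1 of [SF].

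Since $\|x\|_2\le d^{1/2-1/p}\|x\|_p$ for $p\ge2$, taking $k=\lceil\epsilon^{-2}d^{1-2/p}\rceil$ gives the following.

**Corollary 3.2.** *For $p\ge2$ and $d^{-1/p}L^{1/2+\gamma}\le\epsilon\le1$, a sketch with $O(\epsilon^{-2}d^{1-2/p}L)$ rows estimates all coordinates to within $\epsilon\|x\|_p$ with probability $1-\delta$. It is applied and decoded in $O(d)$ time.*

### 3.2 A LIMIT ON LINEAR TIME

Theorem 3.1 gives linear time when $kL\cdot L^\gamma\le d$. The factor $L^\gamma$ cannot be replaced by a constant.

**Theorem 3.3.** *For every $C\ge1$ there is a $C'$ with the following property. Let $k\ge C'$, $\delta\le1/d$ and $kL\le d$. Suppose a random sketch solves Problem 2.1 on $\mathbb R^d$ with $\epsilon=k^{-1/2}$ and lists of length at most $Ck$. Suppose each of its matrices has at most $d/2$ rows and is computed by a circuit of at most $Cd$ additions and subtractions. Then*
$$kL\log\log L\le C'd .$$

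For example, take $\delta=1/d$ and $k\approx d/(L\sqrt{\log\log L})$. Then $o(d)$ rows suffice, but no linear-size circuit of this kind achieves even $d/2$. The theorem does not cover circuits with arbitrary real coefficients. We leave open the correct factor between $\log\log L$ and $L^\gamma$.

### 3.3 ADDITIONAL RELATED WORK

The closest work is [SF], which posed the question studied here. Alman & Yu (2020) batch updates to obtain update time $O(\log^{0.582}d)$ for CountSketch in the word RAM. Gilbert et al. (2013) and Li et al. (2018) study small failure probabilities, without linear-time sketching.

Our decoder builds on the ExpanderSketch of Larsen et al. (2016). From it we take the reduction to few heavy hitters, the linked names, and the clustering theorem. Linking by expanders and searching shallow neighborhoods go back to Gilbert et al. (2014). Recursion on the index appears in Gilbert et al. (2013), and prefix search in Cormode & Hadjieleftheriou (2008). Larsen et al. obtain decoding time $k\log^{1+\gamma}d$ for $\ell_1$ and nonnegative vectors, but a larger power of the logarithm for $\ell_2$.

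The connection between linear hashing and Walsh coefficients is standard; see Scheibler et al. (2013) and Cheraghchi & Indyk (2015). Proposition 4.1 below is an auxiliary tool, which we prove in full and for which we claim no priority. Its proof uses the trimmed Yates algorithm of Björklund et al. (2008) and a recursion in the style of Spielman (1996). Its separation of low degrees from a small remainder follows the non-rigidity argument of Alman & Williams (2017).

Guruswami et al. (2021) find nearly sparse vectors in the kernels of sparse random matrices. We need such vectors for arbitrary circuits, and obtain them with the determinant argument of Lück (1994).

## 4 HEAVY HITTERS AND APPLICATIONS

**Warm-up: where composition stops.** The sketch of [SF] first hashes $x$ into fewer than $d$ buckets, a constant number of times. A heavy coordinate can meet another one in every repetition with probability $(k/d)^{O(1)}$. This accounts for both restrictions in its main theorem.

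We keep all $O(L)$ repetitions and evaluate them together.

**Proposition 4.1.** *Fix $\eta\in(0,1/2]$. Consider tables on $\mathbb F_2^n$ with $W$ buckets each and $b$ buckets in total. Their contents, multiplied by $W$, can be computed in time $O(2^n+b^{1+3\eta})$, and also in time $O(n2^n+b\log b)$. Only additions and subtractions are applied to the data, and all intermediate values are at most $(b2^n)^{O(1)}\|x\|_\infty$.*

*Proof.* See Appendix B. $\square$

Tables alone are enough for fast recovery.

**Proposition 4.2.** *Fix $\gamma>0$. Let $L$ be sufficiently large, $\log L\le n\le\lceil\log d\rceil$ and $1\le K\le24L$. In time $Ln^{O(1)}$ one can draw $O(L)$ tables on $\mathbb F_2^n$, each with $W=\Theta(K)$ buckets, from which a decoder computes an $O(K)$-sparse $\hat x$ in time $O(KL^{1+\gamma})$. For every $x$ and $\theta$ with total mass at most $K$,*
$$\Pr[\|\hat x-x\|_\infty>\theta]\le2^{n+1-2L}.$$
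*The decoder is not told $\theta$.*

*Proof.* See Appendix C. $\square$

Used on the whole vector, Proposition 4.1 would lose a power of $kL$. We use it on blocks with only $O(L^2)$ buckets, where it loses a power of $L$.

**Proof of Theorem 3.1.** If $kL>d$, or $d$ is bounded by a constant, use the identity and return the $2k$ largest entries. Otherwise put
$$P=\max(1,\lfloor k/L\rfloor),\qquad K=24\min(k,L).$$
Write $x$, padded with zeros, as an array with $P$ columns and $\lceil d/P\rceil$ rows. Shift each row cyclically by an independent uniform amount. The resulting columns are the *blocks*. Pad them to the next power of two, $2^n$. Then $\log L\le n\le\lceil\log d\rceil$, $P2^n\le4d$ and $PK\le24k$. Draw the tables of Proposition 4.2 once and apply them to every block. This gives $O(PKL)=O(kL)$ rows.

*Correctness.* Fix $\theta>\|x_{-k}\|_2/\sqrt k$. The mass of a block is a sum of independent variables in $[0,1]$, with mean at most $2k/P\le K/6$. If $P=1$, it is deterministic. Otherwise $K=24L$, and by a Chernoff bound the mass exceeds $K$ with probability at most $2^{-K}$. So decoding all blocks gives error at most $\theta$, except with probability
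$$P2^{-24L}+P2^{n+1-2L}\le9d\,2^{-2L}\le\delta .$$
The algorithm does not depend on $\theta$, so we may let $\theta$ decrease to $\|x_{-k}\|_2/\sqrt k$.

*Time.* Each block has $b=O(KL)=O(L^2)$ buckets. Proposition 4.1 with $\eta=\gamma/6$ gives total time
$$O(P2^n+Pb^{1+\gamma/2})=O(d+kL^{1+\gamma}).$$
This is $O(d)$ unless $2^n<b^{1+\gamma/2}$. In that case $n=O(\log L)$, and the second bound of the proposition gives $O(d\log L)$. For integer inputs all values occupy $O(1)$ words.

Decoding takes time $O(PKL^{1+\gamma})=O(kL^{1+\gamma})$. Drawing the shifts takes time $O(d)$. Drawing the tables takes time $Ln^{O(1)}$, which is $O(d)$ if $L\le\sqrt d$ and $O(L^{1+\gamma})$ otherwise. $\square$

### 4.1 APPLICATION TO COMMUNICATION

**Corollary 4.3.** *Suppose $s$ servers hold vectors in $\mathbb R^d$, and $kL^{1+\gamma}\le d$. Problem 2.2 for their sum has a one-way protocol in which each server spends $O(d)$ time and sends $O(kL)$ numbers. The coordinator spends $O(skL+kL^{1+\gamma})$ time.*

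*Proof.* The coordinator adds the servers' sketches and decodes the result. $\square$

## 5 THE LOWER BOUND

Theorem 3.3 rests on the fact that the kernel of a small circuit contains many nearly sparse vectors.

**Lemma 5.1.** *For every $C\ge1$ there is a $c\in(0,1)$ with the following property. Suppose $S$ has at most $d/2$ rows and is computed by at most $Cd$ additions and subtractions. Let $r\ge2$ be an integer. Then for at least $cd$ indices $i$ there is a vector $z=u+e\in\ker S$ with*
$$z_i=1,\qquad\|z\|_2\le1/c,\qquad|\mathrm{supp}\,u|\le10^r,\qquad\|e\|_2^2=O_C(1/\log r).$$

*Proof.* See Appendix D. $\square$

Adding a multiple of $z$ to the input makes $i$ heavy without changing the sketch. We take the input to be Gaussian noise plus heavy-tailed noise. The first hides $e$ and the second hides $u$, so the shifted input is not too unlikely. Appendix D gives the calculation.

## A ADDITIONAL TECHNICAL OVERVIEW

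**Evaluating the tables.** The main cost is computing the low-order moments of an array on the Boolean cube. We cut the array into slices and compress each slice along its own few axes. Any one moment is lost in only a small fraction of the slices, and an erasure code across the slices restores it. The compressed slices and the parity slices together have half the original size, so the recursion has linear cost.

**Decoding.** Linear hash functions provide little independence, so we never hash the vector itself in stages. We recurse on linear *labels* of the indices, and draw fresh signs on the original indices in every table. Each step splits a label into at most $L^\eta$ pieces and reassembles them by clustering inside small balls. The depth is constant, and the overhead is $L^{O(\eta)}$.

## B EVALUATING THE TABLES

Identify $\mathbb F_2^n$ with the subsets of $[n]$. The *moments* of $x$ are $M_x(Q)=\sum_{a\supseteq Q}x_a$. Yates's algorithm computes all of them in $n$ passes. In pass $j$, it adds the entry at $Q\cup\{j\}$ to the entry at $Q$ for every $Q\not\ni j$.

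We use the following consequence of Capalbo et al. (2002).

**Fact B.1.** *There is a constant $\kappa>0$ such that, for every sufficiently large power of two $v$, one can construct in time $v^{O(1)}$ a bipartite graph with $v$ left vertices of bounded degree and at most $v/4$ right vertices, with the following property. For every nonempty set of at most $\kappa v$ left vertices, some right vertex has exactly one neighbor in the set.*

Suppose numbers are placed on the left vertices, and each right vertex holds the sum of its neighbors. Then any $\kappa v$ erased numbers can be restored, one at a time, by subtraction.

**Lemma B.2.** *Fix $\tau\in(0,1/6)$. All moments with $|Q|\le r:=(1/2-3\tau)n$ can be computed in time $O(2^n)$ by additions and subtractions.*

*Proof.* We may assume $n$ is large. Fix an integer $q$ with $e^{-2\tau^2q}\le\min(1/4,\kappa/2)$, and let $v=2^{q\lceil\log n\rceil}$.

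A recursive call receives an array on a ground set of size $n'$ and returns its moments of order at most $r$. We stop at depth $\lceil\log n\rceil$. Each level removes $O(\log n)$ elements, so $n'=n-O(\log^2n)$ throughout.

*Subproblems.* Set aside $\log v$ elements and let $\Omega$ be the rest. The array splits into slices $x_1,\dots,x_v$, each indexed by the subsets of $\Omega$. For large $n$ we have $r\le(1/2-2\tau)|\Omega|$.

Assign a $q$-subset $J_i\subseteq\Omega$ to each slice, cycling through all such subsets. Since $v\ge n^q$, each is used at most $2v/\binom{|\Omega|}{q}$ times. For each $i$ and each $T\subseteq J_i$ with $|T|\le(1/2-\tau)q$, form the array
$$x_{i,T}(a)=\sum_{T\subseteq T'\subseteq J_i}x_i(a\cup T'),\qquad a\subseteq\Omega\setminus J_i .$$
By Hoeffding's inequality there are at most $2^q/4$ choices of $T$. These arrays therefore have total size at most $2^{n'}/4$.

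Also form the parity arrays $y_j=\sum_{i\sim j}x_i$, using the graph of Fact B.1. Their total size is at most $2^{n'}/4$. Forming both collections takes time $O(2^{n'})$. Recurse on all of them.

*Recombination.* Fix $Q\subseteq\Omega$ with $|Q|\le r$. If $|Q\cap J_i|\le(1/2-\tau)q$, then the recursion has supplied
$$M_{x_i}(Q)=M_{x_{i,Q\cap J_i}}(Q\setminus J_i).$$
By Hoeffding's inequality for sampling without replacement, this condition fails for at most $2e^{-2\tau^2q}v\le\kappa v$ slices. We also know every $M_{y_j}(Q)=\sum_{i\sim j}M_{x_i}(Q)$, so we can restore the missing values. Each required moment of the input array is a sum of at most $v$ slice moments.

There are at most $e^{-8\tau^2|\Omega|}2^{|\Omega|}$ sets $Q$, and each costs $n^{O(1)}$, including bookkeeping. Recombination thus takes time $O(2^{n'})$.

*Total cost.* The total array size at least halves at each level, so the internal calls cost $O(2^n)$. The leaves have total size at most $2^n/n$, and Yates's algorithm handles them in time $O(2^n)$. $\square$

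Array entries grow by a factor $n^{O(1)}$ per level. Every value in the recombination is a signed sum of $n^{O(1)}$ moments. All values are therefore at most $2^{O(n)}\|x\|_\infty$.

**Proof of Proposition 4.1.** Let $F(s)=\sum_a(-1)^{s\cdot a}x_a$. Every table satisfies
$$WY_z=\sum_{y\in\mathbb F_2^h}(-1)^{y\cdot z}F(\sigma+H^{\mathsf T}y).$$
It suffices to compute $F$ on a set $\mathcal F$ of at most $b$ frequencies and then spend $O(b\log b)$ time on small Walsh–Hadamard transforms.

The full transform costs $O(n2^n)$, which proves the second bound. If $b>2^{(1-\eta)n}$, this cost is $O(b^{1+3\eta})$. So assume $b\le2^{(1-\eta)n}$.

Multiplying $x_a$ by $(-1)^{|a|}$ complements the frequencies. By running the algorithm twice, we may assume that every $s\in\mathcal F$ has $|s|\le n/2$. Expanding $(1-2)^{|s\cap a|}$ gives
$$F(s)=\sum_{Q\subseteq s}(-2)^{|Q|}M_x(Q).\tag{1}$$

Choose $\tau<1/18$ so that the binary entropy of $9\tau$ is at most $\eta/2$. Call $Q$ *small* if $|Q|\le(1/2-3\tau)n$. Let $\mathcal D$ consist of all subsets of members of $\mathcal F$. Let $\mathcal U$ consist of all supersets of the members of $\mathcal D$ that are not small.

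A member of $\mathcal D$ is small, or lies within Hamming distance $3\tau n$ of $\mathcal F$. A member of $\mathcal U$ has size above $(1/2+3\tau)n$, or lies within distance $9\tau n$ of $\mathcal F$. Hence
$$|\mathcal D|,\ |\mathcal U|\le e^{-18\tau^2n}2^n+b\,2^{\eta n/2}\le2^{(1-\Omega(1))n}.$$
We can therefore afford $n^{O(1)}$ time per member, which includes enumerating both families by graph search.

Lemma B.2 supplies the small moments. Since $\mathcal U$ is closed under supersets, Yates's algorithm restricted to $\mathcal U$ computes the moments on $\mathcal U$. We now have $M_x$ on all of $\mathcal D$.

Multiply by $(-2)^{|Q|}$ using repeated doubling. Since $\mathcal D$ is closed under subsets, the subset-sum version of Yates's algorithm restricted to $\mathcal D$ evaluates (1). All these values are at most $2^{O(n)}\|x\|_\infty$, and the final transforms increase them by at most a factor $b$. $\square$

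## C DECODING

Fix $x$ and $\theta$ with total mass at most $K$. Let $W=2^h\in[256K,512K)$ and $\Lambda=\lceil\log L\rceil$. Then $h=O(\Lambda)$ and $\Lambda\le n\le L$. Every table below has a fresh uniform $\sigma$.

### C.1 RANKING LABELS

**Lemma C.1.** *If the random set $A$ is independent of $\sigma$, then*
$$\Pr\Big[\Big|\sum_{a\in A}(-1)^{\sigma\cdot a}x_a\Big|>\theta/4\Big]\le16\,\mathbb E\mu(A).$$

*Proof.* Condition on $A$. The bound $16\mu(A)$ is trivial if $\mu(A)\ge1$. Otherwise no term of $\mu(A)$ is truncated, so the sum has second moment $\theta^2\mu(A)$. Apply Markov's inequality. $\square$

Fix a target $a_*$ with $|x_{a_*}|>\theta$. It appears only in the analysis. We use the following terms.

- A *labeling* is a linear map $\phi:\mathbb F_2^n\to\mathbb F_2^\ell$, always with $\ell=O(n)$. Its *true label* is $\phi(a_*)$.
- The *load* of a label $z$ is $\mu(\phi^{-1}(z)\setminus\{a_*\})$. The label is *light* if its load is at most $1/256$.
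- An ordered list of labels is *correct* if it contains the true label, and no other light label precedes the true label.

Fewer than $W$ labels are not light.

**Lemma C.2.** *For a labeling $\phi$ and $s\ge1$, one can draw $O(\ell+s)$ tables that assign every label a score, computable in time $O((\ell+s)\Lambda^2)$. If the true label is light, then with probability $1-2^{-s}$ the following holds. Sorting any set that contains the true label by decreasing score, and keeping at most the first $W$ entries, gives a correct list.*

*Proof.* Use tables $(H\phi,\sigma)$, where $H:\mathbb F_2^\ell\to\mathbb F_2^h$ is a uniform linear map. The score of $z$ is the median of $|Y_{Hz}|$ over the tables.

For a light $z$, let $A$ be the set of indices in bucket $Hz$, omitting $a_*$ if $z$ is the true label. Then $\mathbb E\mu(A)\le1/256+K/W\le1/128$. By Lemma C.1, with probability at least $7/8$ we have $|Y_{Hz}|>3\theta/4$ if $z$ is true, and $|Y_{Hz}|\le\theta/4$ otherwise.

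A Chernoff bound and a union bound over the $2^\ell$ labels give the same inequalities for all these scores. Then only labels that are not light can precede the true one. Computing $Hz$ takes $h$ inner products, each costing $O(\log\ell)=O(\Lambda)$ word operations. $\square$

We call this operation *ranking*.

For $\alpha\le1/256$, an *$(\ell,\alpha)$-locator* is a procedure that receives an $\ell$-bit labeling, draws tables independently of $x$, and returns a list of at most $W$ labels from their contents. Whenever the true label has load at most $\alpha$, the list must be correct with probability at least $1-2^{-\ell}$.

**Lemma C.3.** *Fix $C_1\ge1$ and $\eta\in(0,1)$. For $\Lambda\le\ell\le C_1\Lambda$ there is an $(\ell,1/512)$-locator with $O(\ell)$ tables and decoding time $O(W\ell L^{2\eta})$.*

*Proof.* Let $f=\lceil\eta\Lambda\rceil$. In one trial, draw a uniform linear map $g:\mathbb F_2^\ell\to\mathbb F_2^{h+f+1}$. Passing from $\phi$ to $g\phi$ increases the load of the true label by at most $K2^{-h-f-1}\le2^{-f}/512$ in expectation. So the true label of $g\phi$ is light, except with probability $2^{-f}$.

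For $0\le j\le\lceil\ell/f\rceil$, let $\phi_j(a)$ be $g\phi(a)$ followed by the first $\min(jf,\ell)$ bits of $\phi(a)$. Appending bits cannot increase the load.

Rank all labels of $\phi_0$. Then repeatedly extend the survivors in all possible ways to labels of the next $\phi_j$, and rank again. Use $s=\Lambda$ each time. There are $O(1)$ stages, each with $O(W2^f)$ candidates. The trial misses $\phi(a_*)$ with probability at most $2^{-f}+O(2^{-\Lambda})\le2^{-f/2}$.

Run $\lceil2(\ell+1)/f\rceil=O(1)$ independent trials, and rank the union of their outputs under $\phi$ with $s=\ell+1$. $\square$

### C.2 SPLITTING A LABEL

In a graph, $\mathrm{vol}(X)$ denotes the sum of the degrees in $X$. Call $X$ a *$\xi$-spectral cluster* if at most $\xi\,\mathrm{vol}(X)$ edges leave it, and every $A\subseteq X$ satisfies
$$|E(A,X\setminus A)|\ge(\rho(1-\rho)-\xi)\,\mathrm{vol}(X),\qquad\text{where }\rho=\mathrm{vol}(A)/\mathrm{vol}(X).$$

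**Theorem C.4** (Larsen et al., 2016, Theorem 1). *Given a graph and $\xi\le1/2000000$, one can find in polynomial time disjoint vertex sets with the following property. For every $\xi$-spectral cluster $X$, one of these sets $Z$ satisfies $\mathrm{vol}(X\setminus Z)\le3\xi\,\mathrm{vol}(X)$ and $\mathrm{vol}(Z\setminus X)\le2250000\,\xi\,\mathrm{vol}(X)$.*

**Lemma C.5.** *There are absolute constants $p_0,C_2$ with the following property. Fix $\alpha\le1/512$, and let $L$ be sufficiently large. Let $\ell\le n$, and let $p$ be an integer with $p_0\le p\le\ell/\Lambda$. For some $\ell'\in[\Lambda,C_2\ell/p]$ depending only on $\ell$ and $p$, an $(\ell,\alpha)$-locator can be built from $p$ calls to an $(\ell',2\alpha)$-locator. It uses $O(\ell)$ further tables and $W\ell\Lambda^2p^{O(1)}$ further time.*

*Proof.* Let $\beta$ be a small absolute constant, fixed at the end. Take a $\Delta$-regular graph on the *positions* $[p]$ whose normalized adjacency matrix $\mathsf A$ satisfies
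$$\|\mathsf A-ww^{\mathsf T}\|\le\beta,\qquad w=\mathbf1/\sqrt p .$$
For a suitable constant $\Delta$ and all $p\ge p_0$, such a graph is constructible in time $p^{O(1)}$ (Alon, 2021).

Encode an $\ell$-bit label $z$ into symbols $c_1(z),\dots,c_p(z)$ by interleaving Reed–Solomon codes of dimension $\lceil p/2\rceil$ over $\mathbb F_{2^{\lceil\log p\rceil}}$. This encoding is $\mathbb F_2$-linear, has symbols of at most $3\ell/p$ bits, and corrects $p/4$ errors in time $\ell p^{O(1)}$.

Let $u=\lceil6\ell/(\beta p)\rceil$, and draw independent uniform linear maps $g_t:\mathbb F_2^\ell\to\mathbb F_2^u$. The call at position $t$ uses the labeling
$$\phi_t(a)=\big(g_t(z),\ (g_{t'}(z))_{t'\sim t},\ c_t(z)\big),\qquad z=\phi(a).$$
Its length $\ell'$ satisfies $\Lambda\le u\le\ell'=O(\ell/p)$. We call the first field the *name*.

*Decoder.*

1. In each returned list, keep only the first entry of each name. These entries are the vertices of a graph.
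2. Join two entries at adjacent positions if each contains the other's name in the corresponding field. An entry has at most one neighbor at each adjacent position.
3. For every vertex, apply Theorem C.4 to the subgraph induced by its ball of radius $R=\lceil\log(8p)\rceil$. The parameter $\xi=O(\beta)$ is specified below.
4. From each resulting set, discard the vertices of degree below $\Delta/2$ in that subgraph. At each position take the code symbol of any remaining vertex, or zero if there is none. Decode this word.
5. Rank the set of decoded labels under $\phi$, with $s=\ell+1$.

There are at most $pW$ balls, each with at most $\Delta^{R+1}=p^{O(1)}$ vertices. This gives the time bound.

*Most positions are good.* Suppose the true label of $\phi$ has load at most $\alpha$. Let $I_t$ be the event that the true label of $g_t\phi$ has load above $2\alpha$. These events are independent, and $\Pr[I_t]\le K2^{-u}/\alpha$ by Markov's inequality.

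Call $t$ *good* if $I_t$ does not occur and call $t$ returns a correct list. Given all the maps $g_t$, the calls are independent, and $t$ is bad with probability at most $\mathbf1_{I_t}+2^{-u}$. Since $u\ge6\Lambda$, any $j$ specified positions are all bad with probability at most
$$\big((K/\alpha+1)2^{-u}\big)^j\le2^{-uj/2}.$$
The probability of $\beta p$ or more bad positions is thus at most $2^{p-u\beta p/2}\le2^{-\ell-1}$. Assume there are fewer.

At a good position, every label with name $g_t\phi(a_*)$ has load at most $2\alpha$, and so is light. The true label therefore survives step 1. Call it the *true vertex* of that position. True vertices at adjacent good positions are joined in step 2.

*One ball contains most true vertices.* Let $\mathsf B$ be $\mathsf A$ with the rows and columns of bad positions set to zero. By Weyl's inequalities, its top eigenvalue $\lambda$ is at least $1-2\beta$, and all its other eigenvalues lie in $[-\beta,\beta]$.

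Let $v\ge0$ be a unit top eigenvector. It is supported on good positions, so $\lambda=v^{\mathsf T}\mathsf Av\le\langle v,w\rangle^2+\beta$. It follows that $\|v-w\|_2^2\le6\beta$. Hence $v_t\ge1/(2\sqrt p)$ at all but $24\beta p$ positions. For two such positions $t,t'$,
$$(\mathsf B^R)_{tt'}\ge\lambda^R/(4p)-\beta^R>0 ,$$
so they are connected by a walk of length $R$ through good positions. Thus some ball contains at least $(1-24\beta)p$ true vertices. Let $X$ be the set of all true vertices in this ball.

*These vertices form a cluster.* We work in the subgraph induced by the ball. In the rest of the proof, implied constants are independent of $\beta$ and $\Delta$.

The edges inside $X$ are exactly the expander edges between its positions. At most $24\beta\Delta p$ expander edges leave those positions. Consequently, at most $24\beta\Delta p$ edges leave $X$, and
$$\sum_{y\in X}(\Delta-\deg y)\le24\beta\Delta p,\qquad(1-48\beta)\Delta p\le\mathrm{vol}(X)\le\Delta p.\tag{2}$$
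For a partition $X=A\cup B$, the spectral bound on $\mathsf A$ gives
$$|E(A,B)|\ge\frac{\Delta|A||B|}{p}-\beta\Delta p\ge\frac{\mathrm{vol}(A)\,\mathrm{vol}(B)}{\Delta p}-\beta\Delta p\ge\big(\rho(1-\rho)-O(\beta)\big)\mathrm{vol}(X).$$
So $X$ is a $\xi$-spectral cluster, with $\xi$ an absolute multiple of $\beta$. Step 3 therefore finds a set $Z$ with $\mathrm{vol}(X\triangle Z)=O(\beta\Delta p)$.

Only $O(\beta p)$ vertices of $X\triangle Z$ have degree at least $\Delta/2$. By (2), only $O(\beta p)$ vertices of $X$ have smaller degree. After the discarding in step 4, the set thus differs from $X$ in $O(\beta p)$ vertices. Its word differs from the encoding of $\phi(a_*)$ in $O(\beta p)$ positions.

Fix $\beta$ so that this number is at most $p/4$ and $\xi\le1/2000000$. Then step 4 recovers $\phi(a_*)$, and step 5 fails with probability at most $2^{-\ell-1}$. $\square$

**Proof of Proposition 4.2.** Take $C_1=\max(p_0+1,2C_2)$ and a small constant $\eta$. Start from the identity labeling, whose true label has load zero. While $\ell>C_1\Lambda$, apply Lemma C.5 with
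$$p=\lfloor\min(L^\eta,\ell/\Lambda)\rfloor .$$
Finish with Lemma C.3.

Each step either reaches $\ell'\le C_1\Lambda$ or shrinks $\ell$ by a factor of at least $L^{\eta/2}$. Since $n\le L$, the depth is at most $2/\eta+1$. The tolerance $\alpha$ is $1/512$ at the leaves and halves at each level above, so it remains a constant.

The total label length grows by at most a factor $C_2$ per level. The locator therefore uses $O(n)$ tables and time $O(WnL^{O(\eta)})$, where the constant in the exponent is absolute. Choose $\eta$ to make this $O(WnL^\gamma)$.

Run $r=\lceil8L/n\rceil$ independent copies, and retain the indices that appear in at least half of the lists. There are at most $2W$ of them. A given target is lost with probability at most $2^r2^{-nr/2}\le2^{-2L}$.

Finally draw $O(L)$ tables with uniform $H$. For a retained index $a$, let $\hat x_a$ be the median of $(-1)^{\sigma\cdot a}Y_{Ha}$, and set $\hat x_a=0$ elsewhere. By Lemma C.1, each table estimates $x_a$ to within $\theta/4$ with probability at least $15/16$. The median thus fails with probability at most $2^{-2L}$. A union bound over both kinds of failure and all $2^n$ indices gives the stated probability.

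In total there are $O(rn+L)=O(L)$ tables, and decoding takes time $O(WL^{1+\gamma})$. Each table is obtained by composing $O(1)$ binary matrices of side $O(n)$. These can be built in time $n^{O(1)}$, which gives the bound on drawing. $\square$

## D LOWER BOUND PROOFS

**Proof of Lemma 5.1.** Insert copy gates so that each value is read at most twice, counting uses as an output. The circuit now has $N=O(Cd)$ nodes.

Let $A$ be the integer matrix, with one column per node, whose rows are the gate equations and the equations setting each output to zero. Its kernel consists of the evaluations of the circuit on $\ker S$, so it has dimension at least $d/2$. Every row and column of $A$ has absolute sum at most $3$. Thus $G=A^{\mathsf T}A$ has norm at most $9$ and at most $9$ nonzero entries per column.

Let $\Pi$ be the orthogonal projection onto $\ker A$, and let $D$ be the projection onto the $d$ input coordinates. The inputs determine all other nodes, so $G+D$ is positive definite.

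The nonzero eigenvalues of a positive semidefinite integer matrix have product at least $1$, because that product is, up to sign, a nonzero coefficient of the characteristic polynomial. Both $G$ and $G+D$ have norm at most $10$. For either matrix and any $s\in(0,1)$, it follows that
$$\#\{\text{eigenvalues in }(0,s)\}\le\frac{N\ln10}{\ln(1/s)}.\tag{3}$$

Choose $c=c(C)<1/12$ so that at most $d/4$ eigenvalues of $G+D$ lie below $12c$. Since $\Pi G=0$ and $\Pi$ has rank at least $d/2$,
$$\sum_{\text{inputs }i}\Pi_{ii}=\mathrm{tr}\big(\Pi(G+D)\big)\ge12c\cdot d/4=3cd .$$
Each $\Pi_{ii}$ is at most $1$, so at least $2cd$ inputs have $\Pi_{ii}\ge c$.

Let $F=(I-G/9)^r$. Its columns have at most $10^r$ nonzero entries. By (3) with $s=r^{-1/2}$,
$$\|F-\Pi\|_{\mathrm F}^2\le\frac{2N\ln10}{\ln r}+Ne^{-2\sqrt r/9}=O(N/\log r).$$
So all but $cd$ columns of $F-\Pi$ have squared norm $O_C(1/\log r)$.

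At least $cd$ inputs $i$ satisfy both conditions. For such an $i$, restrict column $i$ of $\Pi$ and column $i$ of $F$ to the inputs, and divide both by $\Pi_{ii}$. These are the required $z$ and $u$. $\square$

**Proof of Theorem 3.3.** Taking $C'$ large makes $k$, $d$ and $L$ large. We may assume $d/k\le L^2$, since otherwise the conclusion is immediate.

Let $x=g+y$, where $g$ is a standard Gaussian vector. The coordinates of $y$ are independent of each other and of $g$, with density $\frac32(1+|s|)^{-4}$. This density has variance $1$, so $\mathbb Ex_i^2=2$.

Fix the matrix $S$ and the decoder's coins, and let $\mathcal B$ be the set of inputs on which the decoder fails. We bound $\Pr[x\in\mathcal B]$ from below.

Apply Lemma 5.1 with $r=\lfloor\frac12\log_{10}L\rfloor$. Lists have length at most $Ck\le Cd/L\le cd/4$. So one of the indices $i$ supplied by the lemma is listed with probability at most $1/4$. Its vector $z=u+e$ satisfies
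$$|\mathrm{supp}\,u|\le\sqrt L,\qquad\|e\|_2^2=O_C(1/\log\log L),\qquad\|u\|_\infty\le2/c .$$

By Markov's inequality and a union bound, with probability at least $1/2$ the index $i$ is not listed, $\|x\|_2\le4\sqrt d$, and $|x_i|\le4$. Put $t=6\sqrt{d/k}\le6L$. On this event, using $k\ge36/c^2$ and $d/k\ge16$,
$$\|x+tz\|_2\le5\sqrt d,\qquad|(x+tz)_i|\ge5\sqrt{d/k}.$$
Thus $i$ is heavy in $x+tz$, which has the same sketch as $x$. Therefore $\Pr[x+tz\in\mathcal B]\ge1/2$.

We now remove the shift in two steps. The likelihood ratio of $g+te$ with respect to $g$ has second moment $\exp(t^2\|e\|_2^2)$. By Cauchy–Schwarz,
$$\Pr[x+tu\in\mathcal B]\ge\exp(-t^2\|e\|_2^2)\,\Pr[x+tz\in\mathcal B]^2 .$$
Next, $1+|s|\le(1+|s-v|)(1+|v|)$ for all reals $s,v$. So the density of $y$ is everywhere at least $(1+2t/c)^{-4\sqrt L}$ times that of $y+tu$. Together these bounds give
$$\Pr[x\in\mathcal B]\ge\frac14\exp\Big(-O_C\Big(\frac{d}{k\log\log L}+\sqrt L\log L\Big)\Big).$$

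This holds for every $S$ and every choice of coins, and the distribution of $x$ depends on neither. Averaging shows that $\delta$ is at least the right-hand side. Since $\delta\le1/d$, we have $\ln(1/\delta)\ge L/3$. The term $\sqrt L\log L$ is $o(L)$, so $L=O_C\big(d/(k\log\log L)\big)$. $\square$
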